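\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathbb D}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\err}{err}
\title{Phase Locking and the Optimal Spin-Glass Boundary\\ in Dense Oscillatory Associative Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the load up to which a dense Winfree network keeps almost all stored patterns stable and almost all unstored patterns unstable. For $N$ oscillators with interactions of order $m$, Liu and Li placed this spin-glass boundary at order $N^{m-1}\ln N$. We prove that a pairwise, memory-independent locking field raises it to order $N^m$, and we find the sharp threshold for the locking strength and the limiting discriminability on both sides of it. Once repeated indices are removed, the boundary is $N^m/m!$, and no network built from Hebbian couplings of order at most $m$ does better, even in the constant. For the exponential model, locking combined with energy feedback gains a factor of order $N$. We also obtain attraction basins of fixed width and describe how the new fields enter the circuit.
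\end{abstract}

\section{Introduction}

An associative memory represents $M$ binary patterns $\xi^1,\dots,\xi^M\in\{\pm1\}^N$ by stable states of a network of $N$ units. In the Hopfield model~\cite{hopfield}, $M$ grows at most linearly with $N$. Dense associative memories use the energy $-\sum_\mu F(\sum_k\xi^\mu_k\sigma_k)$ of the spins $\sigma_k$. They reach loads of order $N^{m-1}/\ln N$ for $F(x)=x^m$~\cite{krotov} and exponential loads for $F(x)=e^x$~\cite{demircigil}. Interactions restricted to distinct neurons were studied earlier in Refs.~\cite{baldi,gardner,abbott}.

The same questions arise when the units are phase oscillators. Nishikawa, Lai and Hoppensteadt stabilized order $N/\ln N$ memories of a Kuramoto network by a second-harmonic coupling~\cite{nishikawa}. N\"agerl and Berloff considered higher-order Kuramoto couplings~\cite{nagerl}, and Li and Zhao considered pairwise Winfree couplings~\cite{lizhao}. The work closest to ours is that of Liu and Li~\cite{liuli}, who introduced the dense Winfree energy
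\[
E(\theta)=-\sum_{\mu=1}^M F\Big(\sum_{k=1}^N\xi_k^\mu\cos\theta_k\Big),
\]
with $F(x)=x^m/(mN^{m-1})$ (the \emph{polynomial model}) or $F(x)=e^{x-N}$ (the \emph{exponential model}). They add the baseline field $S_p(\epsilon)=-\epsilon\sin\theta_p\cos\theta_p$ and ask for \emph{perfect memory}: all but a vanishing fraction of the stored patterns are stable, and all but a vanishing fraction of the unstored ones are unstable. Using Gaussian approximations, they find a ferromagnetic phase where a small $\epsilon$ suffices, a mixed phase (MP) where $\epsilon$ must diverge, and a spin-glass phase (SG) where every $\epsilon$ fails. Their MP--SG boundary has order $N^{m-1}\ln N$ in the polynomial model and $c_*^N$ in the exponential model, where $c_*=e^2/\cosh2\approx1.964$.

In this work we show that these boundaries can be passed with the same interactions, the same criterion and a gradient flow. We consider
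\begin{equation}\label{eq:flow}
\dot\theta_p=-\frac{\partial E}{\partial\theta_p}+S_p(\epsilon)+L_p(K),\qquad
L_p(K)=\frac{K}{2N}\sum_{q=1}^N\sin2(\theta_q-\theta_p).
\end{equation}
The \emph{locking field} $L_p(K)$, with $K\ge0$, has the energy $\frac K{4N}\sum_{p,q}\sin^2(\theta_p-\theta_q)$ and contains no information about the memories. It is the second-harmonic coupling of Ref.~\cite{nishikawa}, but its role here is different. In a Kuramoto network the uniform phase shift is a neutral mode, and the coupling merely translates the rest of the spectrum. In a Winfree network the uniform mode carries the full memory signal with little noise, and locking makes this mode decide stability.

Table~\ref{tab:boundaries} summarizes the outcome. Above a sharp critical strength $K_c$, the polynomial boundaries increase by a factor of order $N/\ln N$ (Theorem~\ref{thm:poly}). With one further field, the exponential boundary increases by a factor of order $N$, although its base is unchanged (Theorem~\ref{thm:exp}). The case $K=0$ gives rigorous proofs of the MP--SG scales of Ref.~\cite{liuli}. Finally, Theorem~\ref{thm:opt} identifies the best discriminability of any network built from Hebbian couplings of order at most $m$. The locked network with distinct indices attains it.

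\begin{table}[tbp]\centering
\caption{MP--SG boundaries $M(N)$. Following Ref.~\cite{liuli}, the boundary is the load at which the asymptotic variance of the crosstalk-noise statistic equals the squared signal. Perfect memory is attainable exactly when $M$ is of smaller order than the entry.}
\label{tab:boundaries}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lcc}\toprule
Model & Baseline field & With locking\\\midrule
Even Winfree & $\frac{12N^{m-1}\ln N}{\pi^2(2m-3)!!}$ & $\frac{N^m}{(2m-1)!!-[(m-1)!!]^2}$\\
Odd Winfree & $\frac{12N^{m-1}\ln N}{\pi^2(2m-3)!!}$ & $\frac{N^m}{(2m-1)!!}$\\
Distinct indices & $\frac{12N^{m-1}\ln N}{\pi^2(m-1)!}$ & $\frac{N^m}{m!}$ (optimal)\\
Exponential Winfree & $c_*^N/\tanh^22$ & $e^{-4}Nc_*^N$ (with feedback)\\
\bottomrule\end{tabular}
\end{table}

Perfect memory concerns recognition and local stability. It does not include the correction of flipped bits, and we claim no such correction. For $m=2$, signal-to-noise calculations in the theory of familiarity memory show that reading out the Hopfield energy recognizes order $N^2$ patterns~\cite{bogacz,cortes}. Our construction turns a readout of this kind into a stability property. The transition at $K_c$ is the counterpart of the ground-state transition that Aizenman, Shamis and Warzel proved for the random Schr\"odinger operator on the complete graph with an independent Gaussian potential~\cite{asw}. Our potential is dependent and non-Gaussian, and we need the fluctuations of the extreme eigenvalue.

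\section{Phase-transition boundaries}

We begin with the mechanism. The entries $\xi_k^\mu$ are independent Rademacher variables, and the phases $0,\pi$ encode $+1,-1$. Every binary pattern $\eta$ is an equilibrium of \eqref{eq:flow}, with Jacobian
\begin{equation}\label{eq:jac}
\diag\Big(\sum_{\mu=1}^MG(\xi^\mu\eta)\Big)-K(I-\Pi)-\epsilon I,\qquad \Pi=\frac1N\one\one^{\mathsf T}.
\end{equation}
Here $\xi^\mu\eta$ is the entrywise product and $G_j(\xi)=-\xi_jF'(\sum_k\xi_k)$. The modified energies below also give \eqref{eq:jac}, with other functions $G$. A pattern is called stable or unstable when the largest eigenvalue of \eqref{eq:jac} is negative or positive. For an independent uniform $\eta$, the discriminability of Ref.~\cite{liuli} and its optimum are
\[
\D=\PP(\xi^1\text{ is stable})\,\PP(\eta\text{ is unstable}),\qquad \D^*=\sup_{\epsilon\in\mathbb R}\D .
\]
We always assume $M=o(2^N)$. Up to $o(1)$, the two factors are then the expected fractions in the definition of perfect memory. Hence some $\epsilon(N)$ gives perfect memory if and only if $\D^*\to1$.

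Let $G^1,\dots,G^M$ be independent copies of $G=G(\xi)$ for a uniform $\xi$, and let $\Gamma=\sum_\mu G^\mu$. The \emph{crosstalk-noise statistic} is
\[
\Lambda_K(\Gamma)=\lambda_{\max}\big(\diag\Gamma-K(I-\Pi)\big).
\]
It equals $\max_j\Gamma_j$ at $K=0$ and tends to $\bar\Gamma$ as $K\to\infty$, where a bar denotes the average over coordinates. For weakly correlated entries, the maximum reduces the variance by a factor of order $\ln N$, whereas the average reduces it by a factor of order $N$. The signal of a stored pattern is a multiple of the identity and shifts both by the same amount.

The first proposition shows where one behavior gives way to the other. Put
\[
\sigma^2=\Var G_1,\qquad v=\sigma\sqrt M,\qquad \ell=\sqrt{2\ln N},\qquad K_c=v\ell .
\]
We call $K=K(N)$ \emph{subcritical} if $\limsup K/K_c<1$ and \emph{supercritical} if $\liminf K/K_c>1$. The window $K\sim K_c$ is not treated. Throughout, $C$ and $c$ denote positive constants independent of $N$.

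\begin{proposition}\label{prop:eig}
Let $G$ have exchangeable coordinates, with $\sigma>0$, and suppose that
\begin{gather}
C^{-1}\sigma^2\le N\Var\bar G\le C\sigma^2,\qquad
\E(\bar G-\E\bar G)^4=o\big(M(\Var\bar G)^2\big),\label{eq:H1}\\
\E\|G-\E G\|_\infty^2\le C\sigma^2,\qquad
\E\|G-\E G\|_\infty^4\le CM\sigma^4/N.\label{eq:H2}
\end{gather}
Then, for suitable deterministic $\beta_N$, the variable $(\Lambda_K(\Gamma)-\beta_N)/s_N$ converges in law as follows.
\begin{enumerate}
\item[(a)] If $K$ is subcritical and $s_N=v/\ell$, the limit has the Gumbel distribution function $\exp(-e^{-x})$.
\item[(b)] If $K$ is supercritical and $s_N=(M\Var\bar G)^{1/2}$, the limit has the standard normal distribution function $\Phi$.
\end{enumerate}
\end{proposition}

\begin{proof}
Set $Y^\mu=(G^\mu-\E G)/v$, $W=\sum_\mu Y^\mu$, $W_*=\max_jW_j$ and $k=K/v$. By \eqref{eq:H2},
\begin{equation}\label{eq:Y}
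M\ge N/C,\qquad M\E\|Y^1\|_\infty^2\le C,\qquad M\E\|Y^1\|_\infty^4\le C/N .
\end{equation}
By exchangeability, $W$ has covariance $(1-\rho)I+\rho N\Pi$ for some $\rho$. By \eqref{eq:H1}, $\rho=O(1/N)$, so this matrix has bounded norm.

\emph{The maximum.} A centered Gaussian vector with this covariance can be written as $\sqrt{1-\rho}\,Z+a\bar Z\one$, with $Z$ standard and $a=O(1)$. Its maximum is $\max_jZ_j+O_{\PP}(N^{-1/2})$. It is classical that $\ell(\max_jZ_j-\ell_N)$ has a Gumbel limit for a sequence $\ell_N\sim\ell$~\cite{llr}.

We transfer this limit to $W$ by Lindeberg replacement with a smoothed maximum, as in Ref.~\cite{chatterjee}. The function $f(w)=\ell^{-4}\ln\sum_je^{\ell^4w_j}$ is within $\ell^{-2}/2$ of $\max_jw_j$. Its $i$th derivative in a direction $y$ is $\ell^{4(i-1)}$ times the $i$th cumulant of a variable bounded by $\|y\|_\infty$. For a bounded test function $h$ with three bounded derivatives, the third derivative of $h(\ell(f-\ell_N))$ in the direction $y$ is therefore at most $C\ell^9\|y\|_\infty^3$ in modulus. Replace the $Y^\mu$ one at a time by centered Gaussian vectors $\widetilde Y^\mu$ with the same covariance. By Taylor's formula, \eqref{eq:Y} and the Cauchy--Schwarz inequality, the expectation changes by at most
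\[
C\ell^9M\big(\E\|Y^1\|_\infty^3+\E\|\widetilde Y^1\|_\infty^3\big)
\le C\ell^9\big(N^{-1/2}+\ell^3M^{-1/2}\big)\longrightarrow0 .
\]
Thus $\ell(W_*-\ell_N)$ has a Gumbel limit. The same argument applies to $-W$, so $W_*/\ell$ and $\|W\|_\infty/\ell$ both tend to $1$ in probability.

\emph{The eigenvalue equation.} We have $\Lambda_K(\Gamma)=\E\Gamma_1+v(z-k)$, where $z=\lambda_{\max}(\diag W+k\Pi)$. If $k=0$, then $z=W_*$. If $k>0$, the determinant formula for a rank-one perturbation shows that $z$ is the unique root in $(W_*,\infty)$ of
\begin{equation}\label{eq:sec}
\frac1N\sum_{j=1}^N\frac k{z-W_j}=1 .
\end{equation}

\emph{Part (a).} Choose $\delta>0$ with $k\le(1-2\delta)\ell$ for large $N$, and evaluate the left side of \eqref{eq:sec} at $W_*+\ell^{-2}$. The indices with $W_j\le\delta\ell$ contribute at most $(1-2\delta)/(1-\delta)+o_{\PP}(1)$. Since $\E W_1^4\le C$, the others contribute in expectation at most
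\[
k\ell^2\,\PP(W_1>\delta\ell)\le C\ell^3/(\delta\ell)^4\longrightarrow0 .
\]
The left side of \eqref{eq:sec} is decreasing on $(W_*,\infty)$, so $W_*\le z\le W_*+\ell^{-2}$ with probability tending to one. This proves (a), with $\beta_N=\E\Gamma_1+v\ell_N-K$.

\emph{Part (b).} Choose $\delta\in(0,1)$ such that $\|W\|_\infty+1\le(1-\delta)k$ with probability tending to one. Fix a smooth compactly supported $\psi$ with $\psi(x)=x^2/(1-x)$ for $|x|\le1-\delta$, and put
\[
r(u)=k\psi(u/k),\qquad R(t)=\frac1N\sum_jr(W_j-t).
\]
Then $|r(u)|\le Cu^2/k$, $|r'(u)|\le C|u|/k$ and $|r''(u)|\le C/k$. Consequently
\begin{equation}\label{eq:R}
\E\sup_{|t|\le1}\big(|R(t)|+|R'(t)|\big)\le C/k\longrightarrow0 .
\end{equation}
Note that $k/(k-u)=1+(u+r(u))/k$ for $|u|\le(1-\delta)k$. On the event above, for $z=k+t$ with $|t|\le1$, we have $z>W_*$, and \eqref{eq:sec} becomes
\begin{equation}\label{eq:fixed}
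t=\bar W+R(t).
\end{equation}
Since $\bar W=O_{\PP}(N^{-1/2})$, \eqref{eq:R} and the intermediate value theorem give a solution $t\in[-1,1]$ with probability tending to one. By uniqueness in \eqref{eq:sec}, $\Lambda_K(\Gamma)=\E\Gamma_1+vt$. In the same way, for large $N$ there is a deterministic $t_N\in[-1,1]$ with $t_N=\E R(t_N)$.

Let $R^-$ be defined as $R$, with $W^-=W-Y^1$ in place of $W$. The Efron--Stein inequality~\cite[Theorem~3.1]{blm} gives $\Var R(t_N)\le M\E(R(t_N)-R^-(t_N))^2$. By Taylor's formula,
\[
\Var R(t_N)\le2M\,\E\Big(\frac1N\sum_jr'(W_j^--t_N)Y_j^1\Big)^2+\frac{CM}{k^2}\E\|Y^1\|_\infty^4
\le\frac C{Nk^2}.
\]
For the first term we used that $Y^1$ is centered, is independent of $W^-$, and has a covariance of norm at most $C/M$. For the second we used \eqref{eq:Y}. Subtracting $t_N=\E R(t_N)$ from \eqref{eq:fixed} and using \eqref{eq:R}, we get
\[
t-t_N=\bar W+O_{\PP}(k^{-1}N^{-1/2})+O_{\PP}(k^{-1})\,|t-t_N|.
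\]
Hence $t=t_N+\bar W+o_{\PP}(N^{-1/2})$. By \eqref{eq:H1}, this means $\Lambda_K(\Gamma)=vt_N+\bar\Gamma+o_{\PP}(s_N)$. The second condition in \eqref{eq:H1} is Lyapunov's condition for $\bar\Gamma=\sum_\mu\bar G^\mu$, and (b) follows with $\beta_N=\E\Gamma_1+vt_N$.
\end{proof}

To pass from these limit laws to the discriminability, define
\[
\mathcal D_{\rm Gum}(s)=\frac{q^q}{(1+q)^{1+q}}\quad(q=e^{-1/s}),\qquad
\mathcal D_{\rm Gau}(s)=\Phi\Big(\frac1{2s}\Big)^2,
\]
extended continuously to $[0,\infty]$. Both functions equal $1$ only at $s=0$. At $s=\infty$ both equal $1/4$, the value for a fair coin toss.

\begin{lemma}\label{lem:disc}
Suppose that $G(\one)=-g\one$ for a constant signal $g>0$, and that $\|G\|_\infty\to0$ in probability. If $(\Lambda_K(\Gamma)-\beta_N)/s_N$ has a Gumbel or a standard normal limit and $s_N/g\to s\in[0,\infty]$, then $\D^*$ tends to $\mathcal D_{\rm Gum}(s)$ or $\mathcal D_{\rm Gau}(s)$, respectively.
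\end{lemma}

\begin{proof}
By \eqref{eq:jac},
\[
\D=\PP\big(\Lambda_K(\Gamma-G^1)<\epsilon+g\big)\,\PP\big(\Lambda_K(\Gamma)>\epsilon\big),
\]
and the two eigenvalues differ by at most $\|G^1\|_\infty=o_{\PP}(1)$. If $s=0$, take $\epsilon=\beta_N-g/2$. Otherwise both rescaled eigenvalues have the same continuous limiting distribution function $\Psi$. Uniformly in $x=(\epsilon-\beta_N)/s_N$,
\[
\D=\Psi(x+1/s)(1-\Psi(x))+o(1).
\]
For the Gumbel law the main term is $u^q(1-u)$ with $u=\Psi(x)$, and it is largest at $u=q/(1+q)$. For the normal law it is largest at $x=-1/(2s)$, by log-concavity of $\Phi$.
\end{proof}

We now turn to the polynomial models. For $A\subseteq\{1,\dots,N\}$, write $\xi_A=\prod_{j\in A}\xi_j$ and let $C_A=\sum_\mu\xi_A^\mu$ be the Hebbian coupling. Along with the even and odd models of Ref.~\cite{liuli}, we treat the \emph{distinct-index model}, in which $E$ is replaced by
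\[
E^{\rm dis}=-\binom{N-1}{m-1}^{-1}\sum_{|A|=m}C_A\prod_{j\in A}\cos\theta_j .
\]
The constants for the three cases are
\[
(a_m,b_m)=\begin{cases}
\big((2m-3)!!,\ (2m-1)!!-[(m-1)!!]^2\big)&\text{even model},\\
\big((2m-3)!!,\ (2m-1)!!\big)&\text{odd model},\\
\big((m-1)!,\ m!\big)&\text{distinct-index model}.
\end{cases}
\]

\begin{theorem}\label{thm:poly}
Fix $m\ge2$ and let $M\ge N$. In each of the three models, $K_c\sim(2a_mM\ln N/N^{m-1})^{1/2}$, and the following statements hold for $\alpha\in[0,\infty]$.
\begin{enumerate}
\item[(a)] Let $K$ be subcritical. If $M/(N^{m-1}\ln N)\to\alpha$, then $\D^*\to\mathcal D_{\rm Gum}(\sqrt{a_m\alpha/2})$. Perfect memory is attainable if and only if $M=o(N^{m-1}\ln N)$.
\item[(b)] Let $K$ be supercritical. If $M/N^m\to\alpha$, then $\D^*\to\mathcal D_{\rm Gau}(\sqrt{b_m\alpha})$. Perfect memory is attainable if and only if $M=o(N^m)$.
\end{enumerate}
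\end{theorem}

\begin{proof}
Let $X=\sum_k\xi_k$. In the even and odd models,
\[
G_j=-\xi_j(X/N)^{m-1},\qquad \|G\|_\infty=|X/N|^{m-1},\qquad \bar G=-(X/N)^m .
\]
All moments of $X/\sqrt N$ converge to those of a standard normal variable, and $\E G_1=\E\bar G=O(N^{-m/2})$. Therefore
\begin{equation}\label{eq:mom}
\sigma^2\sim\frac{a_m}{N^{m-1}},\qquad \Var\bar G\sim\frac{b_m}{N^m},\qquad
\E\|G\|_\infty^4\le\frac C{N^{2m-2}},\qquad \E\bar G^4\le\frac C{N^{2m}} .
\end{equation}

For the distinct-index model we use Bonami's inequality~\cite[Theorem~9.21]{odonnell}: a polynomial $f$ of degree at most $k$ in independent Rademacher variables satisfies
\begin{equation}\label{eq:bonami}
\|f\|_q\le(q-1)^{k/2}\|f\|_2\qquad(q\ge2).
\end{equation}
Let $e_k(\xi)=\sum_{|A|=k}\xi_A$. Then
\[
G_j=-\binom{N-1}{m-1}^{-1}\sum_{|A|=m,\,A\ni j}\xi_A,\qquad \bar G=-\binom Nm^{-1}e_m .
\]
Orthonormality of the $\xi_A$ gives $\sigma^2=\binom{N-1}{m-1}^{-1}$ and $\Var\bar G=\binom Nm^{-1}$. Dividing $\prod_i(1+u\xi_i)$ by $1+u\xi_j$ shows that the sum in $G_j$ equals $\xi_j\sum_{k<m}(-\xi_j)^{m-1-k}e_k$. Hence $\|G\|_\infty\le\binom{N-1}{m-1}^{-1}\sum_{k<m}|e_k|$. By \eqref{eq:bonami}, $\|e_k\|_4\le CN^{k/2}$ for $k\le m$, so \eqref{eq:mom} holds here too.

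Since $M\ge N$, \eqref{eq:mom} implies \eqref{eq:H1} and \eqref{eq:H2}. In all three models $G(\one)=-\one$, so Proposition~\ref{prop:eig} and Lemma~\ref{lem:disc} give the limits. The criteria for perfect memory follow by passing to subsequences.
\end{proof}

The asymptotic variances in the two cases are $\pi^2s_N^2/6$ and $s_N^2$. Setting them equal to $1$ gives the first three rows of Table~\ref{tab:boundaries}. For $N^{m-1}\ln N\ll M\ll N^m$, the limit of $\D^*$ jumps from $1/4$ to $1$ as $K/K_c$ passes $1$. The strength required is no larger in order than the fields already in use: by part (a) of Proposition~\ref{prop:eig}, the baseline parameter $\epsilon$ must itself compensate a term $v\ell_N\sim K_c$.

In the exponential model, the entries $\Gamma_j$ share a macroscopic common fluctuation, as Liu and Li observed. Averaging cannot remove it. This fluctuation is, however, proportional to that of the energy, and we cancel it by adding the \emph{feedback energy}
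\[
E^{\rm fb}=\frac\kappa2\,E(\theta)\sum_{j=1}^N\sin^2\theta_j,\qquad\kappa=\tanh2 .
\]

\begin{theorem}\label{thm:exp}
In the exponential model let $M\ge1.93^N$, and define subcritical and supercritical locking relative to $K_c=[2(1-\kappa^2)Mc_*^{-N}\ln N]^{1/2}$. Let $\alpha\in[0,\infty]$.
\begin{enumerate}
\item[(a)] Without feedback, for subcritical or supercritical $K$, if $M/c_*^N\to\alpha$, then $\D^*\to\mathcal D_{\rm Gau}(\kappa\sqrt\alpha)$.
\item[(b)] With feedback and supercritical $K$, if $M/(Nc_*^N)\to\alpha$, then $\D^*\to\mathcal D_{\rm Gau}(e^2\sqrt\alpha)$.
\end{enumerate}
Thus perfect memory is attainable exactly for $M=o(c_*^N)$ in (a) and $M=o(Nc_*^N)$ in (b).
\end{theorem}

\begin{proof}
At a binary pattern, $E^{\rm fb}$ has zero gradient and Hessian $\kappa EI$. With $w=e^{X-N}$, feedback therefore changes $G_j=-w\xi_j$ to
\[
G_j^{\rm fb}=-w(\xi_j-\kappa),
\]
and changes the signal from $1$ to $1-\kappa$. Direct computation gives
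\begin{equation}\label{eq:w}
\E w^2=c_*^{-N},\qquad
\frac{(\E w)^2}{\E w^2}=\Big(\frac{\cosh^21}{\cosh2}\Big)^N\le0.64^N,\qquad
\frac{\E w^4}{(\E w^2)^2}=\Big(\frac{\cosh4}{\cosh^22}\Big)^N\le1.9294^N .
\end{equation}
Under the measure with density $w^2/\E w^2$, the $\xi_j$ are independent with mean $\kappa$. Hence $\E G_j^{\rm fb}G_l^{\rm fb}=(1-\kappa^2)c_*^{-N}\delta_{jl}$. Since $\|G^{\rm fb}\|_\infty\le2w$, \eqref{eq:w} yields
\[
\Var G_1^{\rm fb}\sim N\Var\bar G^{\rm fb}\sim(1-\kappa^2)c_*^{-N},
\]
together with \eqref{eq:H1} and \eqref{eq:H2} for $M\ge1.93^N$. In Proposition~\ref{prop:eig}(b),
\[
\frac{s_N^2}{(1-\kappa)^2}\sim\frac{1+\kappa}{1-\kappa}\,\frac M{Nc_*^N}=\frac{e^4M}{Nc_*^N},
\]
so Lemma~\ref{lem:disc} proves (b).

For (a), write $\Lambda_K(\Gamma)=\Lambda_K(\Gamma^{\rm fb})-\kappa\sum_\mu w_\mu$, where $w_\mu$ is the value of $w$ for the $\mu$th pattern. By either part of Proposition~\ref{prop:eig}, the first term is deterministic up to $o_{\PP}((Mc_*^{-N})^{1/2})$. By \eqref{eq:w} and Lyapunov's theorem, the second is asymptotically normal with variance $(1+o(1))\kappa^2Mc_*^{-N}$. Lemma~\ref{lem:disc} applies with $g=1$.
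\end{proof}

\section{Modulation}

The boundaries just obtained depend on the auxiliary field, so it is natural to ask how far further tailoring can move them. Let
\[
\mathcal C=(C_A)_{1\le|A|\le m}.
\]
Every entry of a Hebbian tensor of order at most $m$, with or without repeated indices, is either $M$ or a coordinate of $\mathcal C$. The polynomial models depend on the memories only through $\mathcal C$. This remains true after adding the locking field, the correction $E^{\rm dis}-E$, or any of the auxiliary fields proposed for these models in Ref.~\cite{liuli}. In every such network, conservative or not, the set of stable patterns is a function of $\mathcal C$.

\begin{theorem}\label{thm:opt}
Fix $m\ge2$ and let $M/N^m\to\alpha\in(0,\infty]$. Let $\mathcal S\subseteq\{\pm1\}^N$ be any function of $\mathcal C$ and of independent randomness. Then
\[
\limsup_{N\to\infty}\ \PP(\xi^1\in\mathcal S)\,\PP(\eta\notin\mathcal S)\le\Phi\Big(\frac1{2\sqrt{m!\,\alpha}}\Big)^2 .
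\]
The distinct-index model with supercritical locking attains this bound. In particular, no network built from these couplings has perfect memory unless $M=o(N^m)$.
\end{theorem}

For $m=1$ the couplings are independent, and the corresponding Gaussian trade-off is known from the detection of individuals in pooled genetic data~\cite{sankararaman}. For $m\ge2$ the couplings are dependent integers, and there are about as many of them as patterns. We must exclude rules that exploit their arithmetic structure, and we do so by computing the entropy of $\mathcal C$.

The first step is a form of the Kindler--Safra theorem for integer values. Versions for finite value sets, and the bootstrapping through \eqref{eq:bonami} that we use, can be found in Refs.~\cite{dfh,kellerklein}. For $f:\{\pm1\}^n\to\mathbb R$, write $\err(f)=\E\dist(f,\mathbb Z)^2$.

\begin{lemma}\label{lem:round}
If $\deg f\le k$ and $\err(f)\le9^{-k}/96$, then there is an integer-valued $g$ with $\deg g\le k$ and $\|f-g\|_2^2\le2\err(f)$.
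\end{lemma}

\begin{proof}
We induct on $n$, for all $k$ at once. If $n=0$ or $k=0$, round the constant $f$. Otherwise let $f_0,f_1$ be the two restrictions in the last variable. Since $\err(f_0)+\err(f_1)=2\err(f)$, we may label them so that $\err(f_0)\le\err(f)$. Then $f=f_0+z(f_1-f_0)$, where $z=(1\pm x_n)/2$. The difference $f_1-f_0$ has degree at most $k-1$, and $\err(f_1-f_0)\le4\err(f)$.

Induction gives integer-valued approximations $g_0$ of $f_0$ and $g_1$ of $f_1-f_0$. The function $g=g_0+zg_1$ is integer-valued of degree at most $k$, and $h=f-g$ satisfies
\[
\|h\|_2^2\le(\sqrt2+2)^2\err(f)\le9^{-k}/8 .
\]
Pointwise, $\dist(h,\mathbb Z)^2\ge h^2-4h^4$. By \eqref{eq:bonami},
\[
\err(f)=\err(h)\ge\|h\|_2^2\big(1-4\cdot9^k\|h\|_2^2\big)\ge\tfrac12\|h\|_2^2 .\qedhere
\]
\end{proof}

Let $H_M$ be the Shannon entropy, in nats, of $\mathcal C$ for $M$ patterns. Put $d=\sum_{k=1}^m\binom Nk$ and $\Delta=\prod_{1\le|A|\le m}2^{|A|}$. The next proof uses Fourier inversion on a lattice, as in the enumeration of partial Hadamard matrices and orthogonal arrays~\cite{delauney,klp}, but applies it to one oscillator at a time.

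\begin{lemma}\label{lem:entropy}
If $m\ge2$ and $cN^m\le M\le CN^m$, then $H_M=\frac d2\ln(2\pi eM)-\ln\Delta+o(d)$.
\end{lemma}

\begin{proof}
\emph{Upper bound.} Let $n_B$ count the patterns equal to $-1$ throughout $B$, so that $C_A=\sum_{B\subseteq A}(-2)^{|B|}n_B$. Suppose that two tasks give different values of $\mathcal C$, and take a minimal $A$ for which their counts $n_A$ differ. Their couplings $C_A$ then differ by at least $2^{|A|}$. Thus the open boxes with side lengths $2^{|A|}$, centered at the possible values of $\mathcal C$, are disjoint. Adding independent uniform noise from such a box gives a vector of differential entropy $H_M+\ln\Delta$, whose coordinates have variance $M+O(1)$. The Gaussian maximum-entropy bound gives $H_M+\ln\Delta\le\frac d2\ln(2\pi e(M+O(1)))$.

\emph{Reduction to one oscillator.} For $0\le n<N$, let $\mathcal F_n$ be generated by the first $n$ coordinates of all patterns. For $x\in\{\pm1\}^n$ put
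\[
\chi(x)=(x_B)_{B\subseteq\{1,\dots,n\},\,|B|\le m-1}\in\mathbb R^{D},\qquad \Delta_n=\prod_B2^{|B|+1}.
\]
Here $D=D_n\le CM/N$, $\sum_nD_n=d$ and $\prod_n\Delta_n=\Delta$. The couplings whose largest index is $n+1$ form the vector
\[
Y=Y_n=\sum_\mu\zeta_\mu\chi_\mu,\qquad \zeta_\mu=\xi^\mu_{n+1},\quad\chi_\mu=\chi(\xi_1^\mu,\dots,\xi_n^\mu).
\]
Since $Y_0,\dots,Y_{n-1}$ are $\mathcal F_n$-measurable, the chain rule gives
\begin{equation}\label{eq:chain}
H_M\ge\sum_{n=0}^{N-1}H(Y_n\mid\mathcal F_n).
\end{equation}
Fix $\delta>0$ and set $\gamma=\sech^2\delta$. The estimates below are uniform in $n$, and their constants may depend on $\delta$.

\emph{Point probabilities.} For $t\in\mathbb R^D$ let $f_t(x)=\langle t,\chi(x)\rangle$, so that $\|f_t\|_2=|t|$. The vectors $t$ for which $f_t$ is integer-valued form a lattice $\mathcal L$. By M\"obius inversion, the polynomials $\prod_{j\in B}(1-x_j)/2$ with $|B|\le m-1$ give a basis of $\mathcal L$. This basis is triangular, with diagonal entries $(-2)^{-|B|}$. Hence the Voronoi cell $V$ of $\pi\mathcal L$ at the origin has volume $|V|=(2\pi)^D/\Delta_n$.

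Condition on $\mathcal F_n$, and let $y$ be a possible value of $Y$. Then $Y-y$ is twice an integer combination of the $\chi_\mu$. So $t\mapsto e^{i\langle t,Y-y\rangle}$ is $\pi\mathcal L$-periodic, and its average over $V$ is the indicator of $Y=y$. Put $h_\mu=\langle y,\chi_\mu\rangle/M$, and let $\PP_y$ make the signs $\zeta_\mu$ independent with means $\tanh h_\mu$. Then
\begin{gather*}
\PP(Y=y\mid\mathcal F_n)=e^{-|y|^2/M}\Big(\prod_\mu\cosh h_\mu\Big)\PP_y(Y=y),\\
|\E_ye^{is\zeta_\mu}|^2=1-\sech^2(h_\mu)\sin^2s\qquad(s\in\mathbb R).
\end{gather*}
If $\max_\mu|h_\mu|\le\delta$, averaging over $V$ gives
\[
\PP_y(Y=y)\le Q:=\frac1{|V|}\int_V\exp\Big(-\frac\gamma2\sum_\mu\sin^2\langle t,\chi_\mu\rangle\Big)dt ,
\]
and therefore
\begin{equation}\label{eq:point}
-\ln\PP(Y=y\mid\mathcal F_n)\ge\frac{|y|^2}M-\frac12\sum_\mu h_\mu^2-\ln Q .
\end{equation}

Now substitute $y=Y$ and average over all patterns. Orthonormality gives
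\[
\E|Y|^2=MD,\qquad \E h_\mu^2=\frac{D^2+(M-1)D}{M^2}\le\frac CN .
\]
Each $h_\mu$ is a polynomial of degree at most $2m-1$ in the pattern entries. By \eqref{eq:bonami} with large $q$, Markov's inequality and a union bound, $\PP(\max_\mu|h_\mu|>\delta)$ decays faster than every power of $N$. The left side of \eqref{eq:point} is always nonnegative, and the right side is always at most $MD+M$. The exceptional event thus costs $o(1)$, and Jensen's inequality yields
\begin{equation}\label{eq:cond}
H(Y\mid\mathcal F_n)\ge\frac D2-\frac{D^2}{2M}-\ln\E Q-o(1).
\end{equation}

\emph{The integral.} By independence, $\E Q=|V|^{-1}\int_V\varphi(t)^Mdt$, where $\varphi(t)=\E\exp(-\frac\gamma2\sin^2f_t)$. For all real $s$ we have $\exp(-\frac\gamma2\sin^2s)\le1-\frac\gamma2s^2+s^4$. With $r^2=9^{-m}\gamma(1-\gamma)/2$, \eqref{eq:bonami} gives
\[
\varphi(t)\le1-\frac\gamma2|t|^2+9^m|t|^4\le e^{-\gamma^2|t|^2/2}\qquad(|t|\le r).
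\]
If $t\in V$ and $|t|>r$, then $t/\pi$ is at distance more than $r/\pi$ from $\mathcal L$. Lemma~\ref{lem:round} implies $\err(f_t/\pi)\ge\min\{9^{-m}/96,\ r^2/(2\pi^2)\}$. Since $\sin^2(\pi s)\ge4\dist(s,\mathbb Z)^2$, and $e^{-s}\le1-s/2$ on $[0,1]$, we get $\varphi(t)\le e^{-c}$ for these $t$. Consequently, for large $N$,
\[
\E Q\le\Delta_n(2\pi\gamma^2M)^{-D/2}+e^{-cM}\le2\Delta_n(2\pi\gamma^2M)^{-D/2},
\]
where the last step uses $D\ln M=o(M)$.

Insert this bound in \eqref{eq:cond} and sum by \eqref{eq:chain}:
\[
H_M\ge\frac d2\ln(2\pi eM)-\ln\Delta+d\ln\gamma-O(d/N+N).
\]
The error is $o(d)$ because $m\ge2$. Letting $\delta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Suppose first that $\alpha<\infty$, and let $\tau=(m!\,\alpha)^{-1/2}$, so that $d/M\to\tau^2$. The mutual information between $\xi^1$ and $\mathcal C$ is $I_M=H_M-H_{M-1}$. It is nonincreasing in $M$ by data processing, since an extra pattern adds independent noise to $\mathcal C$. For fixed $\delta\in(0,1)$ and $M'=\lfloor(1-\delta)M\rfloor$, Lemma~\ref{lem:entropy} gives
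\[
I_M\le\frac{H_M-H_{M'}}{M-M'}\longrightarrow\frac{\tau^2}2\cdot\frac{-\ln(1-\delta)}\delta .
\]
Hence $\limsup I_M\le\tau^2/2$.

We next show that a single statistic accounts for all of this information. For a candidate pattern $x$, let $B$ be the indicator of $x\in\mathcal S$, and let
\[
T=\Big[M\binom Nm\Big]^{-1/2}\sum_{|A|=m}C_Ax_A=\Big[M\binom Nm\Big]^{-1/2}\sum_\mu e_m(\xi^\mu x).
\]
Let $\mathsf P_N$ and $\mathsf Q_N$ be the laws of $(T,B)$ for $x=\xi^1$ and $x=\eta$, respectively. Since $I_M$ is the relative entropy of $(\mathcal C,\xi^1)$ with respect to $(\mathcal C,\eta)$, data processing gives $\mathrm{KL}(\mathsf P_N\|\mathsf Q_N)\le I_M$. By \eqref{eq:bonami} and Lyapunov's theorem, $T$ converges in law to $\mathcal N(0,1)$ under $\mathsf Q_N$. Under $\mathsf P_N$ the term $\mu=1$ contributes a constant tending to $\tau$, and the limit is $\mathcal N(\tau,1)$.

Take a subsequence that realizes the upper limit in the theorem and along which $\mathsf P_N\to\mathsf P$ and $\mathsf Q_N\to\mathsf Q$ weakly on $\mathbb R\times\{0,1\}$. Lower semicontinuity of relative entropy gives
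\[
\mathrm{KL}(\mathsf P\|\mathsf Q)\le\tau^2/2=\mathrm{KL}\big(\mathcal N(\tau,1)\,\|\,\mathcal N(0,1)\big).
\]
By the chain rule, the conditional law of $B$ given $T$ is almost everywhere the same under $\mathsf P$ and $\mathsf Q$. In the limit, $B$ is therefore a randomized test between these two normal laws. If $\mathsf Q(B=0)=\Phi(u)$ with $u\in[-\infty,\infty]$, the Neyman--Pearson lemma gives $\mathsf P(B=1)\le\Phi(\tau-u)$. By log-concavity, $\Phi(u)\Phi(\tau-u)\le\Phi(\tau/2)^2$, as claimed.

If $\alpha=\infty$, regard all patterns after the first $\lfloor\alpha'N^m\rfloor$ as independent randomness, apply the finite case, and let $\alpha'\to\infty$. Attainment is Theorem~\ref{thm:poly}(b) with $b_m=m!$.
\end{proof}

Modulation can still improve the landscape away from the equilibria. Liu and Li tailor the on-site field to obtain coordinatewise restoring regions. With strong locking, an on-site field of the same degree as $E$ gives convergence of entire trajectories throughout the enlarged range of loads. We replace $S_p(\epsilon)$ by
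\[
S_p^{\rm hom}=-\epsilon\sin\theta_p\cos\theta_p\,|\cos\theta_p|^{m-2},\qquad\epsilon=M\E G_1-\tfrac12 .
\]
This field has the energy $-\frac\epsilon m\sum_j|\cos\theta_j|^m$ and leaves \eqref{eq:jac} unchanged. We make no attempt to optimize the locking strength in the next statement.

\begin{proposition}\label{prop:basin}
Consider any model of Theorem~\ref{thm:poly} with the field $S_p^{\rm hom}$ and $N\le M=o(N^m)$. Fix $\phi_0\in(0,\pi/4)$. There is a constant $C(m,\phi_0)$ such that, if $K\ge C(m,\phi_0)M^2$, then with probability tending to one $\eta$ is unstable, and every trajectory whose initial phases all differ from those of $\xi^1$ by less than $\phi_0$ converges exponentially to $\xi^1$.
\end{proposition}

\begin{proof}
Let $\Gamma^x=\sum_\mu G(\xi^\mu x)$. By \eqref{eq:mom} and Chebyshev's inequality, $\bar\Gamma^\eta-\epsilon\to\frac12$ and $\bar\Gamma^{\xi^1}-\epsilon\to-\frac12$ in probability. Testing \eqref{eq:jac} on $\one$ proves the claim about $\eta$. From now on assume $\bar\Gamma^{\xi^1}-\epsilon\le-\frac14$.

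Let $\phi$ be the vector of phase deviations from $\xi^1$. Then
\[
\dot\phi_p=b_p(\phi)+\frac K{2N}\sum_q\sin2(\phi_q-\phi_p),
\]
where $b$ collects the interaction field and $S^{\rm hom}$, and $b(0)=0$. Each pattern contributes to $b_p$ an average of signed products of $m$ sines and cosines, and $|\epsilon|\le M+\frac12$. So $b$ is Lipschitz in the maximum norm with constant $L=3mM$. By homogeneity,
\[
b_p(u\one)=(\Gamma_p^{\xi^1}-\epsilon)\sin u\cos^{m-1}u\qquad(|u|\le\pi/4).
\]

Put $a=|\bar\phi|$ and $\omega=\max_p\phi_p-\min_p\phi_p$. Let $c_1=2^{-m-2}$ and $c_2=\sin(4\phi_0)/(4\phi_0)$. The locking terms sum to zero over $p$, and $\frac12\sin2u\ge c_2u$ on $[0,2\phi_0]$. While $a\le\pi/4$ and $\omega\le2\phi_0$, the upper right derivatives therefore satisfy
\[
\dot a\le-c_1a+L\omega,\qquad \dot\omega\le-c_2K\omega+2L(a+\omega).
\]
Let $U=a+c_1\omega/(4L)$. If $K/L^2$ is large enough, these inequalities give
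\[
\dot U\le-\tfrac12c_1U,\qquad \omega\le\max\{\omega(0),\,6L/(c_2K)\}<2\phi_0 .
\]
For large $N$ we have $U(0)<\pi/4$. The trajectory thus never leaves $\{U<\pi/4,\ \omega<2\phi_0\}$, and $U$ decays exponentially. Since $\|\phi\|_\infty\le a+\omega$, so does $\phi$.
\end{proof}

\section{Circuit implementation}

The new fields can be added to the architecture of Ref.~\cite{liuli}, which represents each oscillator by two voltages $x_p=\cos\theta_p$ and $y_p=\sin\theta_p$. Although locking couples all pairs, it needs only two shared signals:
\[
L_p(K)=K\big[(x_p^2-y_p^2)\,u_1-x_py_p\,u_2\big],\qquad
u_1=\frac1N\sum_qx_qy_q,\quad u_2=\frac1N\sum_q(x_q^2-y_q^2).
\]
It contributes $-y_pL_p$ to $\dot x_p$ and $x_pL_p$ to $\dot y_p$, and so preserves $x_p^2+y_p^2$. This takes $O(N)$ additional multipliers and no weights that depend on the stored patterns.

In the exponential model, write the interaction field as $-y_pA_p$, with $A_p=\sum_\mu\xi_p^\mu F'(\sum_k\xi_k^\mu x_k)$. Feedback replaces $A_p$ by
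\[
\Big(1+\frac\kappa2\sum_jy_j^2\Big)A_p+\kappa E\,x_p .
\]
Because $F'=F$, the signal $-E$ is the sum of the outputs of the existing nonlinear blocks. These identities describe ideal components, and we have not simulated the circuit.

\end{document}
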